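# THE FACTOR 1 + 1/k AND THE CHOICE OF LOSS FOR LOCAL RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For squared error, the limiting risk of the k-nearest neighbor rule is $(1+1/k)R^*$, where $R^*$ is the Bayes risk. We ask whether a smaller factor can be obtained by changing the loss and the rule together. Let $C_k(L)$ be the best factor that a rule using k neighbors can guarantee for the loss L, when the observation has a density and the parameter has compact support. The loss is assumed to have infimum zero at each parameter value, and positive Bayes risk on some pair of values. Every such loss is shown to satisfy $C_k(L)\ge 1+1/k$ for all but finitely many k. If the loss may be chosen anew for each k, the infimum of $C_k(L)$ is $1+1/(k+2)+o(k^{-2})$.

The case of equality is studied for continuous losses which vanish exactly on the diagonal and have compact sublevel sets. If $C_k(L)\le 1+1/k+o(1/k)$ along a subsequence, then L is the square of a CAT(0) metric. If it is also translation invariant on a Euclidean space, it is a quadratic form. Conversely, squared distance attains this rate on compact convex subsets of Hadamard manifolds, though not on every CAT(0) space. The bound $1+1/k$ holds for every k exactly for squared distance on a convex subset of a Hilbert space.

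## I. INTRODUCTION

### I.1 A Description of the Problem

The setting is that of Penrod and Wagner [1]. A parameter $\theta$ is to be estimated from an observation $X\in\mathbb R^d$ and data $D_n=((X_1,\theta_1),\dots,(X_n,\theta_n))$, which consist of independent copies of $(X,\theta)$. Let $(X_{(i)},\theta_{(i)})$ be the pair whose observation is the $i$th closest to X in Euclidean distance. A randomized rule is *k-local* if the distribution of its estimate $\hat\theta$ depends only on X and on the pairs $(X_{(i)},\theta_{(i)})$, $i\le k$. Its conditional risk is

$$L_n=E\{L(\theta,\hat\theta)\mid D_n\}.$$

Cover [2] showed that, for squared error, the average of $\theta_{(1)},\dots,\theta_{(k)}$ satisfies

$$EL_n\to(1+1/k)R^*. \tag{1.1}$$

The corresponding statement for $L_n$ in probability is given in [1].

The factor $1+1/k$ is carried beyond Euclidean squared error at two places in [1]. It is stated for the square of an arbitrary norm, although the calculation uses an inner product. It is also quoted, in equation (4.1) of that report, as a bound for discrimination. With two classes that bound holds for $k=3$, where the worst ratio for the majority vote is 1.316. It fails for $k=5$: if $\theta$ is independent of X and $P\{\theta=1\}=0.3$, the ratio is 1.217.

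Thus another loss can do better than squared error at one value of k and worse at another. This suggests two questions. How small can the factor be, over all losses and all local rules? Which losses do as well as squared error when k is large?

### I.2 Comparison of Loss Functions

Let $\theta$ take values in a separable metric space $\Theta$, and let estimates take values in a measurable space $\mathcal A$. Throughout, a *loss* is a measurable function $L:\Theta\times\mathcal A\to[0,\infty)$ such that

i) $\inf_a L(\theta,a)=0$ for each $\theta$;

ii) $\inf_a\{L(z,a)+L(z',a)\}>0$ for some $z,z'\in\Theta$.

Without i), any ratio of risks could be pushed toward one by adding a constant to L. Condition ii) says that some problem with two parameter values has positive Bayes risk.

Fix d. We define $C_k(L)$ to be the infimum of the numbers c for which some sequence of k-local rules, one for each n, satisfies

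$$\limsup_{n\to\infty}EL_n\le cR^* \tag{1.2}$$

whenever X has a density and $\theta$ has compact support. If there is no such c, then $C_k(L)=\infty$. We call L *efficient* if

$$\liminf_{k\to\infty}k\,(C_k(L)-1)\le 1. \tag{1.3}$$

### I.3 Discussion of Results

Earlier work has fixed a loss, or a class of losses, and bounded the factor. For one neighbor, the factor 2 of Cover and Hart [3] extends to metrics [1,2] and, as Gneiting [4] showed, to negative definite kernels. For the two-class majority vote, Devroye [5] found that the worst factor exceeds one by order $k^{-1/2}$. Besbes and Mouchtaki [6] determined the optimal k-sample factor for the newsvendor loss, and it has the same order. We have not found an earlier treatment of the optimization over the loss, or of the converse to (1.1).

Chapter II shows that no fixed loss improves on squared error for infinitely many k. For every loss,

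$$C_k(L)\ge 1+1/k\quad\text{for all sufficiently large }k. \tag{1.4}$$

No convexity, symmetry or smoothness is assumed.

Chapter III concerns continuous losses on $\Theta\times\Theta$ which vanish exactly on the diagonal and have compact sublevel sets. If such a loss is efficient, then $\sqrt L$ is a metric of globally nonpositive curvature, that is, a CAT(0) metric. Symmetry, the triangle inequality and the existence of geodesics all follow from the risk bound. The link to curvature is a variance inequality which Sturm [7] showed to characterize these spaces among complete metric spaces. Characterizations of quadratic forms and of Hilbert space follow. In particular, if a norm does not come from an inner product, then for all large k no k-local rule guarantees (1.1) for its square.

In the other direction, squared distance is efficient on compact convex subsets of Hadamard manifolds, but not on a tree with three legs. This should be compared with the known bound $\sigma^2/k$ on the mean squared distance between sample and population barycenters, where $\sigma^2$ is the population variance. That bound holds on Hadamard manifolds [8] and in all separable CAT(0) spaces [9]. The tree shows that its analogue for excess risk can fail whatever rule is used.

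In Chapter IV the loss is allowed to depend on k. Writing $\gamma_k=\inf_L C_k(L)$, we prove

$$\gamma_k\ge 1+\frac{2}{3(k+1)}\ \text{ for all }k,\qquad \gamma_k=1+\frac1{k+2}+o(k^{-2}). \tag{1.5}$$

Asymptotically, a free choice of the loss is therefore worth two additional neighbors.

## II. LOWER BOUNDS FOR A FIXED LOSS FUNCTION

### II.1 Preliminary Remarks

For a distribution P on $\Theta$, let $H(P)=\inf_a\int L(\theta,a)\,P(d\theta)$. We identify the distributions on a finite set $S=\{z_1,\dots,z_r\}$ with the points p of a simplex $\Delta$, whose vertices are $e_1,\dots,e_r$.

On $\Delta$ the function H is an infimum of affine functions, so it is concave and upper semicontinuous. It is lower semicontinuous because $H(p)\ge H(p')\min\{p_i/p_i':p_i'>0\}$. By i) it vanishes at the vertices. Any nonnegative continuous concave function on $\Delta$ which vanishes at the vertices will be called an *envelope*.

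Let $M_\nu(p)$ be the multinomial probability of the count vector $\nu$ in k trials. We say that c is *k-feasible* for an envelope H if there are affine functions $\ell_\nu$ such that, on $\Delta$,

$$\ell_\nu\ge H\ \text{ for all }\nu,\qquad R:=\sum_\nu M_\nu\ell_\nu\le cH. \tag{2.1}$$

When $r=2$, p denotes the probability of $z_2$, $q=1-p$, and $\nu$ is replaced by the number j of occurrences of $z_2$. Integrals over p then extend over $[0,1]$ unless limits are shown.

**Lemma 1:** If $C_k(L)$ is finite, it is k-feasible for the envelope of every finite set S. If $\mathcal A$ is a compact metric space and L is continuous, each $\ell_\nu$ may be taken to be the risk of a randomized estimate.

**Proof:** Take $c>C_k(L)$ and rules satisfying (1.2). Let X be uniform on a cube, and let $\theta$ have distribution p independently of X. Then $R^*=H(p)$. The parameters of the k neighbors are independent with distribution p, and they are independent of all the observations. Given their counts $\nu$, the estimate therefore has a distribution $\pi_{n,\nu}$ which does not depend on p. Hence

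$$EL_n=\sum_\nu M_\nu(p)\ell_{n,\nu}(p),\qquad \ell_{n,\nu}(p)=\sum_ip_i\int L(z_i,a)\,\pi_{n,\nu}(da)\ge H(p).$$

Applying (1.2) at one interior p shows that the coefficients of the $\ell_{n,\nu}$ are eventually bounded. A convergent subsequence gives (2.1). Now let c decrease to $C_k(L)$ and take a further limit. In the compact case, take weak limits of the $\pi_{n,\nu}$ as well. ∎

Upper bounds will be obtained from the following standard argument.

**Lemma 2:** Let $\psi:\Theta^k\to\mathcal A$ be measurable, with $L(\theta,\psi(\theta_1,\dots,\theta_k))$ continuous on $\Theta^{k+1}$. Let $R_\psi(P)$ be the integral of this function under $P^{k+1}$. If $R_\psi(P)\le cH(P)$ for all compactly supported P, then $C_k(L)\le c$.

**Proof:** Use the estimate $\psi(\theta_{(1)},\dots,\theta_{(k)})$, and let $P_x$ be the conditional distribution of $\theta$ given $X=x$. Stone's lemma [10, Lemma 5.4] gives $E|f(X_{(i)})-f(X)|\to0$ for bounded measurable f and fixed i. By conditional independence, for bounded continuous $g_0,\dots,g_k$,

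$$E\,g_0(\theta)\prod_{i=1}^kg_i(\theta_{(i)})\to E\prod_{i=0}^k\int g_i\,dP_X .$$

The Stone–Weierstrass theorem, applied on the support of $\theta$, now gives $EL_n\to ER_\psi(P_X)\le cR^*$. ∎

### II.2 The Lower Bound

**Lemma 3:** Let $r=2$ and let c be k-feasible for H. Then $H'(0)$ and $H'(1)$ are finite. If $g=H/(pq)$, with $g(0)=H'(0)$ and $g(1)=-H'(1)$, then

$$\frac1k\sum_{j=0}^kg(j/k)\le c\int g . \tag{2.2}$$

**Proof:** At $p=0$, (2.1) gives $\ell_0(0)=0$. Thus $\ell_0(p)=bp$ with $b\ge H'(0)$, and

$$\int \frac{M_0\ell_0}{pq}=\frac bk\ge \frac{g(0)}k .$$

The case $j=k$ is symmetric. For $0<j<k$, the measure $M_j\,dp/(pq)$ has mass $k/(j(k-j))$ and barycenter $j/k$. Therefore

$$\int\frac{M_j\ell_j}{pq}=\frac{k}{j(k-j)}\,\ell_j(j/k)\ge\frac{g(j/k)}k .$$

Sum over j and use $R\le cH$. ∎

The next lemma is the main tool of the paper.

**Lemma 4:** Let $k\to\infty$ along a subsequence. Suppose that $c_k\le1+1/k+o(1/k)$ is k-feasible for an envelope $H_k$ on $\Delta$, and that $H_k\to H$ uniformly. Put

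$$D_{ij}=6\int_0^1H((1-t)e_i+te_j)\,dt,\qquad Q(p)=\sum_{i<j}D_{ij}p_ip_j .$$

Then $H\le Q$ on $\Delta$, with equality on every edge.

**Proof:** Fix a vector $\alpha$ of nonnegative integers with sum $m\ge2$. Let $h(\alpha)$ and $h_k(\alpha)$ be the means of H and $H_k$ under the Dirichlet distribution with parameter $\alpha$, where coordinates with $\alpha_i=0$ are zero. Set $N=k+m$. Under this prior the posterior mean of p is $(\alpha+\nu)/N$. Since the $\ell_\nu$ are affine, integrating (2.1) gives

$$E\,H_k\big((\alpha+\nu)/N\big)\le c_kh_k(\alpha). \tag{2.3}$$

We compare the two sides by a coupling. Cut $[0,1]$ at $m-1$ independent uniform points. Add the first $\alpha_1$ spacings, then the next $\alpha_2$, and so on. The resulting vector W has the Dirichlet distribution with parameter $\alpha$. Round each cut point to the nearest multiple of $1/N$, and form $\widetilde W$ in the same way. Let G be the event that the rounded points are distinct and that none equals 0 or 1.

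Given G, the rounded spacings, multiplied by N, form a uniformly distributed composition of N into m positive parts. Subtracting one from each part gives the distribution of multinomial counts in k trials under the uniform prior on m categories. Hence, given G, $\widetilde W$ is distributed as $(\alpha+\nu)/N$.

On G, rounding preserves the order of the points, and the rounding errors have conditional mean zero given the rounded points. Thus W has conditional mean $\widetilde W$. Jensen's inequality and (2.3) give

$$E\{H_k(W)\mid G\}\le c_kh_k(\alpha). \tag{2.4}$$

The event G fails if some pair of points is rounded to the same value, or if some point is rounded to an endpoint. These are $\binom{m-1}2+(m-1)=\binom m2$ events, each of probability $1/N+O(N^{-2})$. Any two occur together with probability $O(N^{-2})$. Therefore

$$P(G^c)=\tbinom m2/k+O(k^{-2}).$$

Given $G^c$, the configuration converges in distribution to $m-2$ independent uniform points together with one extra point. The extra point coincides with one of the others, or with 0, or with 1. Each of these m positions receives weight $(m-1)/2$ out of the total $\binom m2$. So one spacing, chosen uniformly, vanishes, and the remaining spacings are uniform on their simplex independently of that choice. It follows that

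$$E\{H_k(W)\mid G^c\}\to\sum_i\frac{\alpha_i}mh(\alpha-e_i). \tag{2.5}$$

Insert (2.4) and (2.5) in the identity

$$h_k(\alpha)=P(G)E\{H_k(W)\mid G\}+P(G^c)E\{H_k(W)\mid G^c\}.$$

Subtract $h_k(\alpha)$, multiply by k, and let $k\to\infty$. The result is

$$\Big(1-\frac2{m(m-1)}\Big)h(\alpha)\le\sum_i\frac{\alpha_i}mh(\alpha-e_i). \tag{2.6}$$

The Dirichlet mean of Q is $\sum_{i<j}D_{ij}\alpha_i\alpha_j/(m(m+1))$. It satisfies (2.6) with equality, both sides being

$$\frac{m-2}{m^2(m-1)}\sum_{i<j}D_{ij}\alpha_i\alpha_j .$$

It equals $h(\alpha)$ when $m=2$. The coefficient on the left of (2.6) is positive for $m\ge3$, so by induction $h(\alpha)$ is at most the Dirichlet mean of Q for every $\alpha$.

Letting $m\to\infty$ with $\alpha/m\to p$ gives $H(p)\le Q(p)$. On an edge, H and Q have the same integral, so they are equal there. ∎

**Theorem 1:** If a loss L is efficient, then $C_k(L)\ge1+1/k$ for every k. Consequently, every loss satisfies $C_k(L)\ge1+1/k$ for all but finitely many k.

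**Proof:** Let L be efficient, and let H be the envelope of the pair in ii). Lemmas 1 and 4 give $H=Dpq$ with $D>0$. Then $g\equiv D$ in Lemma 3, and (2.2) reads $c\ge1+1/k$. If L is not efficient, then $k(C_k(L)-1)>1$ for all large k by definition. ∎

### II.3 Remarks

A heuristic explains the constant. If H is smooth and $r=2$, acting as though p were $j/k$ has excess risk about $-pqH''/(2k)$. The operator $-\frac12pq\,d^2/dp^2$, with zero boundary values, is that of the Wright–Fisher diffusion. Its eigenvalues are the numbers $\binom m2$, $m\ge2$, which are also the rates of Kingman's coalescent [11]. The least eigenvalue is 1, with eigenfunction $pq$. The coupling in Lemma 4 reaches these numbers without differentiating H.

For a bounded loss, if $P\{L_n>cR^*+\epsilon\}\to0$ for all $\epsilon>0$, then (1.2) holds. Our lower bounds therefore apply also to guarantees on the conditional risk of the kind sought in [1].

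## III. EFFICIENT LOSS FUNCTIONS

### III.1 Preliminary Remarks

In this chapter $\mathcal A=\Theta$. We call L *regular* if it is continuous, $L(\theta,a)=0$ exactly when $a=\theta$, and all the sets $\{a:L(\theta,a)\le t\}$ are compact. For a regular loss, the infimum defining $H(P)$ is attained whenever P has finite support.

A complete metric space $(\Theta,\rho)$ is *CAT(0)* if for each $x,y$ there is a point w such that

$$\rho^2(z,w)\le\tfrac12\rho^2(z,x)+\tfrac12\rho^2(z,y)-\tfrac14\rho^2(x,y)\quad\text{for all }z. \tag{3.1}$$

The point w is then the midpoint of x and y. Examples are Hilbert spaces, complete metric trees, and Hadamard manifolds, which are the complete simply connected Riemannian manifolds of nonpositive sectional curvature [7].

### III.2 Necessary Conditions

**Theorem 2:** If L is regular and efficient, then $\rho=\sqrt L$ is a complete metric and $(\Theta,\rho)$ is CAT(0).

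**Proof:** Fix $x\ne y$. By Lemmas 1 and 4 there is a number D with

$$\min_a\{qL(x,a)+pL(y,a)\}=Dpq,\qquad0<p<1. \tag{3.2}$$

A minimizer $a_p$ satisfies $L(x,a_p)\le Dp$, so regularity gives $a_p\to x$ as $p\to0$. Also

$$L(y,a_p)\le Dq\le L(y,x),$$

where the second inequality comes from taking $a=x$. Hence $D=L(y,x)$. Letting $p\to1$ gives $D=L(x,y)$, so L is symmetric.

By (3.2), $L(x,a)/p+L(y,a)/q\ge D$ for all a and p. The infimum of the left side over p is $(\rho(x,a)+\rho(y,a))^2$, which proves the triangle inequality. Regularity implies that $\rho$ induces the given topology and that its closed balls are compact. Thus $\rho$ is complete.

Lemma 4 now says that, for every finitely supported P,

$$H(P)\le\tfrac12\iint L\,dP\,dP. \tag{3.3}$$

This is Sturm's condition [7]. We include the short passage from it to (3.1).

Put $\phi(a)=\frac12[L(x,a)+L(y,a)]$. By (3.2), its minimum is $D/4$. Let $\tau$ be a finitely supported distribution, and apply (3.3) to

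$$P=\tfrac{1-\epsilon}2(\delta_x+\delta_y)+\epsilon\tau .$$

If $a_\epsilon$ attains $H(P)$, then

$$(1-\epsilon)\Big(\phi(a_\epsilon)-\frac D4\Big)+\epsilon\int L(z,a_\epsilon)\,\tau(dz)\le\epsilon\Big(\int\phi\,d\tau-\frac D4\Big)+O(\epsilon^2).$$

Both terms on the left are nonnegative. As $\epsilon\to0$, the $a_\epsilon$ therefore have a limit point w which minimizes $\phi$ and satisfies

$$\int L(z,w)\,\tau(dz)\le\int\phi\,d\tau-\frac D4. \tag{3.4}$$

If $\tau$ puts equal mass on two minimizers of $\phi$, the right side is zero, so both equal w. The minimizer is thus unique, and w does not depend on $\tau$. Taking $\tau=\delta_z$ in (3.4) gives (3.1). ∎

**Theorem 3:** Let L be regular.

(a) If $\Theta=\mathbb R^s$ and $L(\theta,a)=f(\theta-a)$, then L is efficient if and only if f is a positive definite quadratic form.

(b) $C_k(L)\le1+1/k$ for every k if and only if $\sqrt L$ is a metric under which $\Theta$ is isometric to a convex subset of a Hilbert space.

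**Proof:** On a convex subset of a Hilbert space, the sample mean has $R_\psi(P)=(1+1/k)H(P)$. Lemma 2 gives the "if" parts of both statements.

For the other half of (a), Theorem 2 shows that f is even. Take $x=v$ and $y=-v$ in its proof. Then $\phi$ is even, so its unique minimizer is 0, and $f(v)=\phi(0)=f(2v)/4$. Now (3.1) becomes

$$f(u+v)+f(u-v)\ge2f(u)+2f(v).$$

Replacing $(u,v)$ by $(u+v,u-v)$ gives the reverse inequality. A continuous solution of the parallelogram law is a quadratic form [12], and f is positive away from 0.

For the other half of (b), Theorem 2 and (3.3) apply. Fix a finite set S and use Lemma 1 with $k=1$. It gives affine functions $\ell_1,\dots,\ell_r\ge H$ with $\sum_ip_i\ell_i(p)\le2H(p)$. In particular $\ell_i(e_i)=0$. Comparing $\ell_i$ with (3.2) along an edge gives $\ell_i(e_j)\ge L(z_i,z_j)$. Hence

$$\sum_{i,j}p_ip_jL(z_i,z_j)\le2H(p),$$

and (3.3) is an equality. Since H is concave, it follows that

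$$\sum_{i,j} u_iu_jL(z_i,z_j)\le0\quad\text{whenever }\sum_i u_i=0 .$$

By Schoenberg's theorem [13], this condition for all finite S implies that $(\Theta,\sqrt L)$ embeds isometrically in a Hilbert space. The image is complete and contains the midpoint of any two of its points, so it is convex. ∎

### III.3 A Sufficient Condition

Nonpositive curvature cannot be replaced by zero curvature in Theorem 2. The proof below is a uniform version of the usual expansion of a sample barycenter [8,14].

**Theorem 4:** Let $\Theta$ be a compact geodesically convex subset, with more than one point, of a Hadamard manifold with distance $\rho$. For $L=\rho^2$,

$$1+\frac1k\le C_k(L)\le1+\frac1k+O(k^{-3/2}).$$

**Proof:** Below, K denotes constants which depend only on $\Theta$ and the manifold. Given P, let $\theta^*$ minimize the risk over $\Theta$. Put $\sigma^2=H(P)$ and $Y=\exp_{\theta^*}^{-1}\theta$. Optimality gives $\langle EY,\exp^{-1}_{\theta^*}z\rangle\le0$ for all $z\in\Theta$. Integrating over z gives $EY=0$.

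Let $B(\theta)$ be half the Hessian of $\rho^2(\theta,\cdot)$ at $\theta^*$. Since $\rho^2$ is smooth and $B(\theta^*)=I$, we have $\|B(\theta)-I\|\le K|Y|$ in Hilbert–Schmidt norm. If $\exp_{\theta^*}v\in\Theta$, the function $\varphi(t)=\rho^2(\theta,\exp_{\theta^*}tv)$ satisfies, on $[0,1]$,

$$\varphi'(0)=-2\langle Y,v\rangle,\quad\varphi''(0)=2\langle Bv,v\rangle,\quad\varphi''\ge2|v|^2,\quad|\varphi'''|\le K|v|^3 .$$

The third relation is a consequence of (3.1).

Let $\psi=\exp_{\theta^*}v$ minimize over $\Theta$ the average loss on a sample of size k. The minimizer is unique, and hence continuous in the sample. Let bars denote sample averages. Since $\bar\varphi'(1)\le0$,

$$|v|\le|\bar Y|,\qquad\langle\bar Bv,v\rangle\le\langle\bar Y,v\rangle+K|v|^3 .$$

Given the sample, the excess risk of $\psi$ is therefore at most

$$\langle(EB)v,v\rangle+K|v|^3\le|\bar Y|^2(1+Z),\qquad Z=\|\bar B-EB\|+K|\bar Y| .$$

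Now $E|\bar Y|^2=\sigma^2/k$ and $EZ^2\le K\sigma^2/k$. Since Y is bounded,

$$E|\bar Y|^4\le3\sigma^4/k^2+E|Y|^4/k^3\le K\sigma^2/k^2 .$$

The Cauchy–Schwarz inequality gives $R_\psi(P)\le(1+1/k+Kk^{-3/2})\sigma^2$. Lemma 2 yields the upper bound, and Theorem 1 then yields the lower bound. ∎

### III.4 Remarks

Squared geodesic distance is thus efficient on a closed hyperbolic disc, and is not efficient on a spherical cap, however small.

The converse of Theorem 2 fails for some singular spaces. Let $\Theta$ consist of three unit segments joining a center o to points $z_1,z_2,z_3$, and let L be squared path distance. We show that L is not efficient.

Suppose that $C_k(L)\le1+1/k+o(1/k)$ along a subsequence. Take the randomized estimates of Lemma 1 for $S=\{o,z_1,z_2,z_3\}$. Put $u=k\rho(o,\hat\theta)$. Let $y_i=u$ if $\hat\theta$ lies on the $i$th leg, and $y_i=-u$ otherwise. If each $z_i$ has probability $x_i/k$, the risk is

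$$k^{-1}\sum_ix_i+k^{-2}E\Big\{u^2-2\sum_ix_iy_i\Big\}.$$

First let $x_i=x$ for one i, with the other two equal to zero. Then $H=x/k-x^2/k^2$, so $E(y_i-x)^2\le x+o(1)$. Consider the conditional mean of $y_i$, given that j neighbors equal $z_i$ and the rest equal o. It is bounded in k for each j. Along a diagonal subsequence these means have limits $m_{ij}$, and the inequalities of Jensen and Fatou give

$$\sum_je^{-x}\frac{x^j}{j!}(m_{ij}-x)^2\le x\quad\text{for all }x>0 .$$

A Poisson count is an admissible estimate of its mean under squared error [15]. By strict convexity, this forces $m_{ij}=j$.

Now let $x_1=x_2=x_3=x$. Then $H=3x/k$ and $\sum_i y_i=-u$, so $E\{u^2+2xu\}\le3x+o(1)$. Keep only the samples in which exactly one of the $z_i$ appears, and use $u\ge y_i$. In the limit,

$$3x\ge3e^{-3x}\sum_{j\ge1}\frac{x^j}{j!}(j^2+2xj)=3xe^{-2x}(1+3x).$$

This is false at $x=0.1$.

## IV. LOSS FUNCTIONS WHICH DEPEND ON k

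### IV.1 Motivation for Chapter IV

The exceptional values of k in Theorem 1 depend on L. That theorem therefore says nothing about

$$\gamma_k=\inf_LC_k(L),$$

where the infimum runs over all $\Theta$, $\mathcal A$ and losses satisfying i) and ii). Squared error gives $\gamma_k\le1+1/k$, and the majority vote gives $\gamma_3<4/3$. In this chapter we determine how much can be gained for large k.

### IV.2 Bounds Uniform in the Loss

**Theorem 5:** For every loss and every $k\ge1$,

$$C_k(L)\ge1+\frac2{3(k+1)}.$$

**Proof:** Let c be k-feasible for the envelope H of the pair in ii), and put $N=k+2$. The measure $M_j\,dp$ has mass $1/(k+1)$ and barycenter $(j+1)/N$. Hence

$$(N-1)\int R=\sum_{j=0}^k\ell_j\Big(\frac{j+1}N\Big). \tag{4.1}$$

For $0<j<k$, the $j$th term is N times the integral of $\ell_j$ over the interval of length $1/N$ centered at $(j+1)/N$. These intervals tile $[t,1-t]$, where $t=3/(2N)$. Since $\ell_0(0)=0$, the term $j=0$ equals $\frac89N\int_0^t\ell_0$. The term $j=k$ is symmetric. Therefore

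$$(N-1)\,c\int H\ge N\Big(\int H-\frac19\int_0^t[H(p)+H(1-p)]\,dp\Big).$$

The integrand in brackets is nondecreasing on $[0,\frac12]$, so its integral over $[0,t]$ is at most $2t\int H$. Thus $c\ge(N-\frac13)/(N-1)$, and Lemma 1 completes the proof. ∎

For the sharp result we need control of the envelope near the endpoints.

**Lemma 5:** Let $r=2$. Suppose that $c_k\le1+1/k$ is k-feasible for $H_k$, and that $\int H_k=1/6$. Then, as $k\to\infty$, $H_k\to pq$ uniformly, $H_k'(0)\to1$, and $H_k'(1)\to-1$.

**Proof:** Let $\mu_k=-H_k''$, which is a finite measure on $(0,1)$ by Lemma 3. We have

$$\frac{H_k(p)}{pq}=\int g_t(p)\,\mu_k(dt),\qquad g_t(p)=\min\Big\{\frac{1-t}{1-p},\frac tp\Big\},$$

and $\int t(1-t)\,d\mu_k=2\int H_k=1/3$. Put

$$\eta(t)=\int g_t=-t\log t-(1-t)\log(1-t),\qquad\kappa_k(t)=\sum_{j=0}^kg_t(j/k)-k\eta(t).$$

Lemma 3 gives

$$\int\kappa_k\,d\mu_k\le\int\eta\,d\mu_k. \tag{4.2}$$

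Since $g_t(0)+g_t(1)=1$, the quantity $\kappa_k(t)-\frac12$ is k times the excess of the trapezoidal sum for $g_t$ over its integral. That excess is the integral, against the measure $g_t''$, of a kernel with values in $[0,1/(8k^2)]$. This measure is nonnegative except for an atom of mass $-1/(t(1-t))$ at t. Hence

$$\kappa_k(t)\ge\frac12-\frac1{8kt(1-t)}. \tag{4.3}$$

For $k\ge2$ and $1/k\le t\le1-1/k$, this is at least $1/4$.

For $t<1/k$, put $x=kt$. Using $\sum_{j=1}^k1/j\ge\log k+\frac12$ and $\eta(t)\le t\log(1/t)+t$, we find

$$\kappa_k(t)\ge1-t+x\log x-\frac x2\ge1-\frac1k-e^{-1/2}.$$

The case $t>1-1/k$ is symmetric. Thus $\kappa_k\ge1/4$ everywhere once $k\ge7$.

There is a constant K with $\eta(t)\le\frac18+Kt(1-t)$. Inequality (4.2) therefore bounds the total masses of the $\mu_k$. Consider any subsequence along which $\mu_k\to\mu$ weakly on $[0,1]$. Along it the $H_k$ converge uniformly, and by Lemma 4 the limit is $pq$. So $\mu$ has density 2 on $(0,1)$.

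Let $\omega$ be the mass of $\mu$ on $\{0,1\}$. The right side of (4.2) tends to $2\int_0^1\eta=1$. By (4.3) and the bound $\kappa_k\ge1/4$, the lower limit of the left side is at least $1+\omega/4$. Hence $\omega=0$.

Every limit of the $\mu_k$ is thus $2\,dt$. The assertions about derivatives follow from $H_k'(0)=\int(1-t)\,d\mu_k$ and $H_k'(1)=-\int t\,d\mu_k$. ∎

**Theorem 6:** As $k\to\infty$,

$$\gamma_k=1+\frac1{k+2}+o(k^{-2}).$$

The same expansion holds if the infimum is restricted to losses with $\Theta=\{0,1\}$ and $\mathcal A=[0,1]$.

**Proof:** We begin with the lower bound. For each k choose a loss whose factor $c_k$ is at most $\min\{1+1/k,\ \gamma_k+k^{-3}\}$. Let $H_k$ be the envelope of its pair in ii), with the loss scaled so that $\int H_k=1/6$. Let $R_k$ be as in (2.1). Put $N=k+2$ and $f_k(z)=NR_k(z/N)$.

For fixed $x>0$ and $0<\epsilon<1$, and for large k, concavity gives

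$$xH_k(\epsilon)/\epsilon\le NH_k(x/N)\le xH_k'(0).$$

Since $H_k\le R_k\le c_kH_k$, Lemma 5 shows that $f_k(x)\to x$. It also shows that $R_k(p)\le Kp$ for a constant K.

The polynomial $R_k$ is a combination, with nonnegative coefficients, of the terms $p^i(1-p)^{k+1-i}$. For complex z put $\lambda=|z|+|1-z|$, so that $1\le\lambda\le1+2|z|$. Then

$$|R_k(z)|\le\lambda^{k+1}R_k(|z|/\lambda)\le K|z|\lambda^k .$$

Consequently $|f_k(z)|\le K|z|e^{2|z|}$. By Vitali's theorem, $f_k(z)\to z$ throughout the complex plane. By symmetry, the same bound and limit hold for $f_k(N-z)$.

For a real polynomial f with $f(0)=f(N)=0$, the Abel–Plana formula [16, Ch. 8] states that

$$\sum_{j=1}^{N-1}f(j)-\int_0^Nf=2\int_0^\infty\frac{\operatorname{Im}f(N+iy)-\operatorname{Im}f(iy)}{e^{2\pi y}-1}\,dy .$$

For $f=f_k$, dominated convergence shows that the right side tends to

$$-4\int_0^\infty \frac{y\,dy}{e^{2\pi y}-1}=-\frac16 .$$

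Now use (4.1), together with $\ell_j\ge H_k\ge R_k/c_k$:

$$c_k(N-1)\int R_k\ge\sum_{j=1}^{N-1}R_k(j/N)=N\int R_k-\frac{1+o(1)}{6N}.$$

Since $\int R_k\to1/6$, we obtain $c_k\ge1+1/N+o(N^{-2})$. This proves the lower bound.

For the upper bound, fix a polynomial b with $b(0)=b(1)=0$. The polynomial $U=2pq\,b'+b^2$ is divisible by $pq$. Integration by parts gives

$$\beta:=6\int U=-2+6\int\big(b(p)-(1-2p)\big)^2dp. \tag{4.4}$$

Consider the map $V\mapsto-\frac12pqV''-V$ on the polynomials which are divisible by $pq$ and have degree at most $\max\{2,\deg U\}$. It multiplies the leading coefficient of a polynomial of degree j by $\binom j2-1$. Its kernel therefore consists of the multiples of $pq$, and its range has codimension one. Two integrations by parts show that every polynomial in the range has integral zero. Since $\beta pq-U$ has integral zero, there is a polynomial V, divisible by $pq$, with

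$$U-\tfrac12pqV''=V+\beta pq. \tag{4.5}$$

Let $H=pq+V/k$. For large k it is concave, and $H=pq\,(1+O(1/k))$. Following Savage [17], define

$$L(i,a)=H(a)+H'(a)(i-a),\qquad i\in\{0,1\},\ a\in[0,1].$$

The risk of a is the tangent line to H at a. Thus L is a loss with envelope H.

Let $\hat p$ be the proportion of ones among the k neighbors, and use the estimate

$$a=\hat p+b(\hat p)/k .$$

It lies in $[0,1]$ for large k, because b is divisible by $pq$.

In what follows, the O-terms are uniform in p. We have $E(\hat p-p)^2=pq/k$, and $E(\hat p-p)^j=O(pq/k^2)$ for each fixed $j\ge3$. Expanding b about p gives

$$E(a-p)^2=\frac{pq}k+\frac{U}{k^2}+O(pq/k^3),\qquad E(a-p)^4=O(pq/k^2).$$

The Cauchy–Schwarz inequality then gives $E|a-p|^3=O(pq/k^{3/2})$. The excess risk of the estimate is

$$E(a-p)^2+\frac1kE\{V(a)+V'(a)(p-a)-V(p)\}=\frac{pq}k+\frac{U-\frac12pqV''}{k^2}+O(pq/k^{5/2}).$$

By (4.5), this equals $\big(1/k+\beta/k^2+O(k^{-5/2})\big)H(p)$. Lemma 2 yields

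$$\limsup_{k\to\infty}k^2(\gamma_k-1-1/k)\le\beta .$$

The polynomials vanishing at 0 and 1 are dense in $L^2[0,1]$. By (4.4), $\beta$ can therefore be made arbitrarily close to $-2$. Since $1/(k+2)=1/k-2/k^2+O(k^{-3})$, the proof is complete. ∎

### IV.3 Remarks

The choice $b(p)=1-2p$, which is approached in (4.4), agrees to first order with Laplace's estimate $(j+1)/(k+2)$. The two extra neighbors in Theorem 6 correspond to its two fictitious observations. Laplace's estimate itself cannot be used with these losses, since a rule with a finite factor must have zero limiting risk when $R^*=0$. This is why b is required to vanish at the endpoints.

## V. SUMMARY

Under conditions i) and ii), no fixed loss allows k-local rules to improve on the factor $1+1/k$ for infinitely many k. Losses designed for each k reduce the factor to $1+1/(k+2)$, up to $o(k^{-2})$, and no further.

Among regular losses, matching squared error to first order requires a squared CAT(0) metric, and matching it for every k requires a squared Hilbert distance. Compact convex subsets of Hadamard manifolds attain the first-order rate, while a tree with three legs does not. We have not determined which other singular CAT(0) spaces attain it, or the exact value of $\gamma_k$ for general k.

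## BIBLIOGRAPHY

1. C. S. Penrod and T. J. Wagner, "Nonparametric Estimation with Local Rules," Technical Report No. 182, Electronics Research Center, University of Texas at Austin, 1976.

2. T. M. Cover, "Estimation by the Nearest Neighbor Rule," IEEE Trans. Information Theory, Vol. 14, 1968, pp. 50-55.

3. T. M. Cover and P. E. Hart, "Nearest Neighbor Pattern Classification," IEEE Trans. Information Theory, Vol. 13, 1967, pp. 21-27.

4. T. Gneiting, "On the Cover-Hart Inequality: What's a Sample of Size One Worth?" arXiv:1206.3381, 2012.

5. L. Devroye, "On the Asymptotic Probability of Error in Nonparametric Discrimination," Ann. Statist., Vol. 9, 1981, pp. 1320-1327.

6. O. Besbes and O. Mouchtaki, "How Big Should Your Data Really Be? Data-Driven Newsvendor: Learning One Sample at a Time," arXiv:2107.02742, 2021.

7. K.-T. Sturm, "Probability Measures on Metric Spaces of Nonpositive Curvature," Contemp. Math., Vol. 338, 2003, pp. 357-390.

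8. T. Le Gouic, Q. Paris, P. Rigollet and A. J. Stromme, "Fast Convergence of Empirical Barycenters in Alexandrov Spaces and the Wasserstein Space," arXiv:1908.00828, 2019.

9. Y. Boukhateb, V.-E. Brunel and A. J. Stromme, "Geometry and Barycenters in Large CAT(κ) Spaces," arXiv:2610.17909, 2026.

10. L. Devroye, L. Györfi and G. Lugosi, A Probabilistic Theory of Pattern Recognition, New York: Springer, 1996.

11. J. F. C. Kingman, "The Coalescent," Stochastic Process. Appl., Vol. 13, 1982, pp. 235-248.

12. P. Jordan and J. von Neumann, "On Inner Products in Linear, Metric Spaces," Ann. of Math., Vol. 36, 1935, pp. 719-723.

13. I. J. Schoenberg, "Metric Spaces and Positive Definite Functions," Trans. Amer. Math. Soc., Vol. 44, 1938, pp. 522-536.

14. R. Bhattacharya and V. Patrangenaru, "Large Sample Theory of Intrinsic and Extrinsic Sample Means on Manifolds, II," Ann. Statist., Vol. 33, 2005, pp. 1225-1259.

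15. J. L. Hodges, Jr. and E. L. Lehmann, "Some Applications of the Cramér-Rao Inequality," Proc. Second Berkeley Symp. Math. Statist. Probab., 1951, pp. 13-22.

16. F. W. J. Olver, Asymptotics and Special Functions, New York: Academic Press, 1974.

17. L. J. Savage, "Elicitation of Personal Probabilities and Expectations," J. Amer. Statist. Assoc., Vol. 66, 1971, pp. 783-801.
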